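\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Common}{\mathtt{Common}}
\newcommand{\Hollow}{\mathtt{Hollow}}

\title{About $\sqrt n$ do-patterns are necessary and sufficient to reveal the dominance order of causal structures with latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On how many different sets of variables must one intervene in order to compare causal structures with latent variables as finely as any experiment can? Ansanelli, Wolfe and Spekkens showed that, given do-interventions on all $2^n$ subsets of the $n$ visible variables, one causal structure can reproduce all the data of another exactly when its mDAG contains the mDAG of the other. They asked how far this probing scheme can be weakened. We show that an explicit family of fewer than $\sqrt{2n}+3$ subsets yields the same dominance order, and hence the same equivalence classes. Binary variables suffice, no temporal ordering need be known, and the conclusion survives errors of order $1/n$ in the data. We also show that this is nearly optimal: every family that yields this dominance order has $\Omega(\sqrt{n/\log n})$ members, even when the variables may have arbitrarily large cardinalities. Finally, any such family, however numerous, must include an intervention on $\Omega(n/\log n)$ variables at once, whereas $\lfloor n/2\rfloor$ at once are enough. Both lower bounds come from an exact simulation of a common cause of all $n$ variables by directed edges and common causes of $n-1$ variables.
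\end{abstract}

\section{Introduction}

To design an experiment on a system with hidden parts, one must decide which of the visible variables to set by hand and which to leave alone and record. The first set is called a \emph{do-pattern}. A randomized trial with that do-pattern reveals how the recorded variables are distributed for each assignment of values to the others. Each further do-pattern requires a further trial, so one would like to use few of them.

Suppose, for instance, that four clocks always agree, and that when any one of them is reset by hand the other three still agree. This suggests that all four receive one hidden signal. But it may be that only the first three receive it, while the fourth displays the majority of their readings. Directed influences can thus imitate a common cause by correcting the errors that the experimenter introduces. A good family of do-patterns has to defeat every imitation of this kind.

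Ansanelli, Wolfe and Spekkens~\cite{AWS} determined what can be achieved when all $2^n$ do-patterns on $n$ visible variables are available. One causal structure then \emph{dominates} another, meaning that it can reproduce all of the other's data, if and only if its marginalized DAG (mDAG)~\cite{Evans} has all the directed edges and all the confounded sets of the other's. They also showed that no probing of the visible nodes yields a finer order, and asked how much weaker a scheme can be while still yielding this one. We call a family of do-patterns \emph{structurally complete} if it does so.

In this work we determine, up to a factor $O(\sqrt{\log n})$, how small a structurally complete family can be.

Firstly, we show that passive observation together with about $\sqrt{2n}$ do-patterns is structurally complete. What is needed is that each variable be the only one recorded by both members of some \emph{pair} of do-patterns. The intervened values can then be chosen so that the variable cannot tell which of the two trials is taking place, and error correction becomes impossible. The square root appears because $m$ do-patterns form about $m^2/2$ pairs.

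Secondly, we show that no family of $o(\sqrt{n/\log n})$ do-patterns is structurally complete. This is the harder direction, since it requires an exact imitation of every distribution that a global common cause can produce, over state spaces of any size. The same imitation works against any number of do-patterns that each contain $o(n/\log n)$ variables. In particular, for large $n$, interventions on a bounded number of variables at a time do not yield the mDAG order.

Later work on the questions of Ref.~\cite{AWS} has treated passive observation~\cite{AWS2} and selection effects~\cite{Carey}. The number of do-patterns has been studied for other targets of inference. Logarithmically many identify a DAG without latent variables~\cite{EGS}, and the relevant designs are separating systems~\cite{HEH}. The designs of Refs.~\cite{KSB,AKMM} allow latent variables with two children each. As observed in Ref.~\cite[Appendix A.1]{AMM}, pairwise independence tests cannot tell one confounder of three variables from three pairwise confounders. Hou, Park and Li~\cite{HPL} show that single-target interventions on all variables identify a graph built from maximal ancestral graphs, which likewise have no hyperedges. Our results show that confounders of arbitrary order raise the cost to a power of $n$ and make large interventions unavoidable.

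Section~\ref{sec:prelim} recalls mDAGs and their interventional data. Section~\ref{sec:families} introduces the combinatorial property of do-patterns on which both bounds rest. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, using a colouring lemma established in Appendix~\ref{app}, and collects the results in Theorem~\ref{th:main}. Section~\ref{sec:examples} discusses examples and special cases, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $V=\{1,\dots,n\}$ is the set of visible nodes, with $n\ge2$. All state spaces are finite, and logarithms are in base $2$.

\begin{definition}[mDAG and structural dominance~\cite{Evans,AWS}]
An \emph{mDAG} on $V$ consists of a directed acyclic graph on $V$ and a collection of subsets of $V$, called \emph{faces}, that contains all singletons and is closed under taking subsets. The mDAG $\G$ \emph{structurally dominates} $\G'$ if every directed edge and every face of $\G'$ is also one of $\G$.
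\end{definition}

A DAG whose nodes are divided into visible and latent ones (a pDAG) determines an mDAG. There is an edge $a\to b$ when a directed path leads from $a$ to $b$ through latent nodes only. A set of two or more visible nodes is a face when one latent node reaches all of them by such paths.

A \emph{causal hypothesis} on an mDAG consists of independent random variables $\lambda=(\lambda_B)$, one for each face $B$, and a function $f_i(x,\lambda)$ for each node $i$. Here $x$ is an assignment of values to $V$, and $f_i$ may depend only on the values of the parents of $i$ and on the $\lambda_B$ with $i\in B$. Singleton faces supply the local noise. Put
\[
E_i(x)=\{\lambda: f_i(x,\lambda)=x_i\}.
\]
For a do-pattern $A\subseteq V$ with observed set $O=V\setminus A$, the do-conditional is
\begin{equation}\label{eq:do}
P\big(X_O=x_O\mid \mathrm{do}(X_A=x_A)\big)=\Pr\Big(\bigcap_{i\in O}E_i(x)\Big).
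\end{equation}
The do-pattern $A=\emptyset$ is passive observation.

\begin{definition}[Dominance relative to a family of do-patterns]
Let $\F$ be a family of subsets of $V$. The \emph{$\F$-data} of a causal hypothesis are its do-conditionals for all $A\in\F$ and all values $x_A$. We say that $\G$ \emph{$\F$-dominates} $\G'$ if, for all cardinalities of the visible variables, the $\F$-data of every hypothesis on $\G'$ are the $\F$-data of some hypothesis on $\G$. Mutual dominance is \emph{$\F$-equivalence}. The \emph{distance} between two sets of $\F$-data is the largest total variation distance between corresponding do-conditionals, over $A\in\F$ and $x_A$.
\end{definition}

The same definitions apply to pDAGs. The result that we strengthen is the following.

\begin{lemma}[{\cite[Theorem 2]{AWS}}]\label{lem:AWS}
If $\F$ consists of all subsets of $V$, then one pDAG $\F$-dominates another if and only if the mDAG of the first structurally dominates that of the second.
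\end{lemma}

Discarding do-patterns preserves dominance. Hence structural dominance implies $\F$-dominance for every $\F$, and pDAGs with the same mDAG are always $\F$-equivalent. We therefore work with mDAGs, and all our results carry over to pDAGs.

We also need the fact that perfect correlation requires a common cause~\cite{SteudelAy}. We use a quantitative form, which follows from the resampling argument behind the Efron--Stein inequality~\cite{EfronStein}.

\begin{lemma}[No common event without a common cause]\label{lem:common}
Consider a hypothesis on an mDAG in which $S$ is not a face. For $j\in S$, let $Y_j$ be an event determined by $(\lambda_B)_{B\ni j}$. Then every event $Z$ determined by $\lambda$ satisfies
\[
\Pr(Z)\,(1-\Pr(Z))\le\sum_{j\in S}\Pr(Z\triangle Y_j).
\]
\end{lemma}
\begin{proof}
Assign each face to a member of $S$ that it does not contain. Go through the members $j$ of $S$, replacing the variables assigned to $j$ by independent copies. Step $j$ preserves the law of $\lambda$ and the truth value of $Y_j$, so it changes the truth value of $Z$ with probability at most $2\Pr(Z\triangle Y_j)$. The first and last configurations are independent, so they disagree on $Z$ with probability $2\Pr(Z)(1-\Pr(Z))$.
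\end{proof}

\section{Families of Do-Patterns and Isolation}\label{sec:families}

\begin{definition}[Structural completeness]
A family $\F$ is \emph{structurally complete} if, for all mDAGs $\G,\G'$ on $V$, $\G$ $\F$-dominates $\G'$ exactly when $\G$ structurally dominates $\G'$.
\end{definition}

Ref.~\cite{AWS} compares only structures that respect one fixed temporal ordering. Our results hold with or without that restriction. The upper bounds do not use it, and the two mDAGs in the lower bounds respect the ordering $1,\dots,n$.

\begin{definition}[Isolation]
The family $\F$ \emph{isolates} a set $S\subseteq V$ if for each $j\in S$ there are $A,A'\in\F$, possibly equal, such that
\[
S\setminus(A\cup A')=\{j\}.
\]
It \emph{isolates $S$ in order} if for each $j\in S$ there are $A,A'\in\F$ such that $j$ is the least element of $S\setminus(A\cup A')$. The \emph{isolation number} $M(\F)$ is the largest size of a set that $\F$ isolates in order.
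\end{definition}

A family that isolates a set also isolates each of its subsets.

\begin{lemma}\label{lem:designs}
\begin{enumerate}
\item[(a)] $V$ is isolated by some family of fewer than $\sqrt{2n}+2$ do-patterns.
\item[(b)] The do-patterns of size at most $\kappa$ isolate every set of size at most $2\kappa+1$.
\item[(c)] If $|\F|=m$, then $M(\F)\le\binom{m+1}{2}$.
\item[(d)] If all members of $\F$ have size at most $\kappa$, then $M(\F)\le2\kappa+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q$ be least with $\binom q2\ge n$, so that $(q-2)^2<2n$. Name the nodes by distinct two-element subsets of $\{1,\dots,q\}$, and let $A_\alpha$ consist of the nodes whose name does not contain $\alpha$. The node named $\{\alpha,\beta\}$ is the only one outside $A_\alpha\cup A_\beta$.

(b) Split $S\setminus\{j\}$ into two parts of size at most $\kappa$.

(c) Each unordered pair $A,A'$ accounts for at most one $j\in S$.

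(d) For $j=\max S$, the set $A\cup A'$ must contain $S\setminus\{j\}$.
\end{proof}

\section{Equivalence and Dominance under isolating families}\label{sec:upper}

Our first main result is that isolation suffices. The case $r=n$ below places no restriction on the mDAGs.

\begin{theorem}\label{th:upper}
Let $2\le r\le n$, and let $\F$ contain $\emptyset$ and isolate every set of at most $r$ nodes. Let $\G$ and $\G'$ be mDAGs on $V$, where the faces of $\G'$ have at most $r$ nodes. Then $\G$ $\F$-dominates $\G'$ if and only if $\G$ structurally dominates $\G'$. When it does not, $\G'$ realizes $\F$-data on binary variables at distance at least $1/(25r)$ from all the $\F$-data realizable by $\G$.
\end{theorem}
\begin{proof}
The ``if'' side follows from Lemma~\ref{lem:AWS}. Suppose that $\G$ does not structurally dominate $\G'$. Then at least one of the following holds:
\begin{enumerate}
\item some edge $a\to b$ belongs to $\G'$ but not to $\G$;
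\item some set $S$ is a face of $\G'$ but not of $\G$.
\end{enumerate}
In each case we specify data realized by $\G'$, take any hypothesis on $\G$, and bound from below the distance $\varepsilon$ between the two sets of data. The events $E_i(x)$ refer to the hypothesis on $\G$. We write $1_U$ for the assignment that is $1$ on $U$ and $0$ elsewhere.

\emph{Case 1.} In $\G'$, let $b$ copy $a$ and let every other node output $0$. As $\F$ isolates $\{a,b\}$, some $A\in\F$ contains $a$ but not $b$. For this do-pattern, the probability \eqref{eq:do} in $\G'$ equals $1$ both at $x=0$ and at $x=1_{\{a,b\}}$. So $E_b(0)$ and $E_b(1_{\{a,b\}})$ each have probability at least $1-\varepsilon$. They are disjoint, because $a$ is not a parent of $b$ in $\G$. Thus $\varepsilon\ge1/2$.

\emph{Case 2.} In $\G'$, let the nodes of $S$ copy one latent fair bit and let the other nodes output $0$. Under every intervention, the observed nodes then agree with $0$ or with $1_S$, according to that bit. Put $Z=\bigcap_{l\in V}E_l(0)$. Passive observation gives $|\Pr(Z)-\frac12|\le\varepsilon$.

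Fix $j\in S$, and choose two do-patterns in $\F$ whose observed sets satisfy $O\cap O'\cap S=\{j\}$. Fix a topological order $\preceq$ of $\G$, and let $i$ be the first node of $S\cap(O\cup O')$ in that order. Exchanging the names of $O$ and $O'$ if necessary, assume $i\in O$. Define
\[
x=1_{(O'\cap S)\setminus\{j\}},\qquad x'=1_{O'\cap S},\qquad
W=\bigcap_{l\in O}E_l(x),\qquad W'=\bigcap_{l\in O'}E_l(x').
\]
Since $x$ vanishes on $O$ and $x'$ agrees with $1_S$ on $O'$, both $W$ and $W'$ have probability at least $\frac12-\varepsilon$. The assignments $x$ and $x'$ differ only at $j$, so they present the same inputs to $f_j$. Hence $Y_j=E_j(x)$ contains $W$ and is disjoint from $W'$, which gives
\[
\Pr(Y_j\triangle W)\le2\varepsilon.
\]

To compare $W$ with $Z$, let $H$ be the intersection of the $E_l(x)$ over $l\in O$ with $l\preceq i$. This is the event that these nodes all output $0$ when $V\setminus O$ is set according to $x$. As $i\in S\cap O$, we have $\Pr(H)\le\frac12+\varepsilon$. Clearly $W\subseteq H$. By the choice of $i$, the assignment $x$ vanishes on all nodes $l\preceq i$, so $E_l(x)=E_l(0)$ for these nodes, and $Z\subseteq H$ too. Therefore $\Pr(W\triangle Z)\le4\varepsilon$ and $\Pr(Y_j\triangle Z)\le6\varepsilon$.

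This holds for every $j\in S$, so Lemma~\ref{lem:common} gives $\frac14-\varepsilon^2\le6r\varepsilon$. It follows that $\varepsilon\ge1/(25r)$.
\end{proof}

In particular, a family that contains $\emptyset$ and isolates $V$ is structurally complete, and two pDAGs are equivalent relative to it exactly when they have the same mDAG.

The two cases and the perfectly correlated data are those of Ref.~\cite{AWS}. There, a technique credited to Lauand reconstructs the joint response to the single input $0$ from exponentially many do-patterns. The new step here is to give each node its own mixed input $x$, which looks like the outcome $0$ in one trial and like the outcome $1$ in another.

\section{Dominance under few or small do-patterns}\label{sec:lower}

Let $\Common_n$ be the mDAG with no directed edges in which $V$ is a face. Let $\Hollow_n$ be the mDAG with an edge $i\to j$ for all $i<j$, whose faces are the proper subsets of $V$. It does not structurally dominate $\Common_n$. Our second main result is a partial converse to Theorem~\ref{th:upper}.

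\begin{theorem}\label{th:lower}
There is an absolute constant $C'$ such that $\Hollow_n$ $\F$-dominates $\Common_n$ whenever $n\ge C'\max\{1,M(\F)\}\log n$.
\end{theorem}

In the imitation, each node decodes its value from the earlier visible values, knowing only that those in some member of $\F$ may have been overwritten. Decoding can be ambiguous only when two members of $\F$ together cover all the earlier places where two candidates differ. The same role is played by unions of two corruptible sets in the work of Hirt and Maurer on secure computation~\cite{HirtMaurer}. The difficulty is to arrange the latent variables so that no node is ever left with two such candidates, while producing the prescribed distribution exactly. The next lemma does this.

\begin{lemma}[Colouring Lemma]\label{lem:colour}
There is an absolute constant $C$ with the following property. Let $P$ be a distribution with finite support $\Omega$, whose elements we call colours, and let $\ell:\Omega\to\mathcal X$ be a map onto a set of labels. Let $J$ be a set of $k\ge2$ directions. Suppose that for all colours $c,c'$ we are given a set $F(c,c')=F(c',c)\subseteq J$ of size at most $M$, with $F(c,c)=\emptyset$, where $M\ge1$ and $k\ge CM\log k$.

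Then there are a random element $\lambda$ of a finite product $\Lambda=\prod_{j\in J}\Lambda_j$ with independent coordinates, a map $\phi:\Lambda\to\mathcal X$ and, for each label $x$, a random map $\chi_x:\Lambda\to\Omega$ independent of $\lambda$, such that:
\begin{enumerate}
\item[(i)] at every point of $\Lambda$, the colour given by $\chi_x$ has label $x$ if and only if $\phi=x$;
\item[(ii)] if two points differ only in coordinate $j$, their colours $c,c'$ under $\chi_x$ satisfy $j\notin F(c,c')$;
\item[(iii)] $\chi_x(\lambda)$ has distribution $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In $\Common_n$, interventions have no effect on the observed nodes. Its data are therefore the marginals $P(x_O)$ of a single distribution $P$. Let $\Omega$ be the support of $P$, let $\ell(c)=c_1$, and let $J=\{2,\dots,n\}$. For $c,c'\in\Omega$ put $D=\{i:c_i\ne c'_i\}$ and
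\[
F(c,c')=\{j\in J:\ j=\min\big(D\setminus(A\cup A')\big)\text{ for some }A,A'\in\F\}.
\]
This is a subset of $D$, so $\F$ isolates it in order, and $|F(c,c')|\le M(\F)$. With $C'=2C$, Lemma~\ref{lem:colour} applies. For a value $x_1$ of probability zero, let $\chi_{x_1}$ be a constant map whose value is drawn from $P$. Properties (i)--(iii) hold for it too.

We build a hypothesis on $\Hollow_n$. For $j\in J$, the face $V\setminus\{j\}$ carries $\lambda_j$. The face $V\setminus\{1\}$ carries all the maps $\chi_{x_1}$. Node $1$ outputs $\phi(\lambda)$.

A node $j\ge2$ receives $x_1,\dots,x_{j-1}$, the map $\chi_{x_1}$, and every coordinate of $\lambda$ but $\lambda_j$. It lists the colours that $\chi_{x_1}$ takes as the missing coordinate varies. Call a listed colour $c$ a \emph{candidate} if, for some $A\in\F$ with $j\notin A$, it agrees with $x$ on $\{1,\dots,j-1\}\setminus A$. Two candidates with $c_j\ne c'_j$ would have $j\in F(c,c')$, contrary to (ii). So all candidates have the same $j$th coordinate, and node $j$ outputs it. If there is no candidate, it outputs a fixed value.

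Fix $A\in\F$ with observed set $O$, fix an assignment $x$, and let $c=\chi_{x_1}(\lambda)$. By (i), $E_1(x)$ holds exactly when $c_1=x_1$. If $j\in O$, $j\ge2$, and $c$ agrees with $x$ on the earlier nodes of $O$, then $c$ is a candidate, so $E_j(x)$ holds exactly when $c_j=x_j$. Induction along $O$ gives
\[
\bigcap_{i\in O}E_i(x)=\{c_O=x_O\}.
\]
By (iii), this event has probability $P(x_O)$, as required by Eq.~\eqref{eq:do}.
\end{proof}

\begin{theorem}\label{th:main}
Let $m(n)$ be the least number of do-patterns in a structurally complete family on $n$ nodes. Let $\kappa(n)$ be the least $\kappa$ for which some structurally complete family has only do-patterns of size at most $\kappa$. There is an absolute constant $\gamma>0$ such that
\[
\gamma\sqrt{\frac{n}{\log n}}\le m(n)<\sqrt{2n}+3,
\qquad
\gamma\,\frac{n}{\log n}\le\kappa(n)\le\Big\lfloor\frac n2\Big\rfloor .
\]
\end{theorem}
\begin{proof}
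The upper bounds follow from Theorem~\ref{th:upper} with $r=n$ and Lemma~\ref{lem:designs}(a),(b), after adding $\emptyset$ to the family. By Theorem~\ref{th:lower}, a structurally complete family has $\max\{1,M(\F)\}>n/(C'\log n)$. The lower bounds follow from Lemma~\ref{lem:designs}(c),(d) and from $m(n),\kappa(n)\ge1$. The latter holds because passive observation cannot tell a lone edge from a lone confounder.
\end{proof}

\section{Examples and special cases}\label{sec:examples}

For $n=10$, $100$ and $1000$, the family of Lemma~\ref{lem:designs}(a) together with passive observation has $6$, $16$ and $47$ members.

For three nodes, Theorem~\ref{th:upper} shows that $\{\emptyset,\{1\},\{2\},\{3\}\}$ is structurally complete. The proof needs both intervened values. If variables could only be set to $0$, the perfectly correlated data would be imitated by letting nodes $1$ and $2$ share a bit and putting $X_3=\max(X_1,X_2)$. For four nodes, single-node do-patterns no longer isolate $V$, and the majority rule of the Introduction imitates these data for both values.

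When the confounders of $\G'$ are pairwise, Theorem~\ref{th:upper} applies with $r=2$. It then asks for passive observation and, for each ordered pair of nodes, a do-pattern containing the first but not the second. This is the familiar separating condition of Ref.~\cite{HEH}, which $O(\log n)$ do-patterns can meet.

Finally, the constant $\sqrt2$ is optimal for data that are supported on two outcomes, like those in Case 2 above. Suppose $\Omega=\{c,c'\}$ and $\binom{m+1}2<n-1$, where $m=|\F|$. Then some $j\in J$ lies outside $F(c,c')$. Letting $\lambda_j$ be the colour itself satisfies (i)--(iii), so $\Hollow_n$ reproduces the data. Refuting $\Hollow_n$ with such data from $\Common_n$ therefore takes $m\ge\sqrt{2n}-1$ do-patterns.

\section{Conclusion}\label{sec:conclusion}

The dominance order that Ref.~\cite{AWS} obtained from $2^n$ do-patterns is already obtained from fewer than $\sqrt{2n}+3$ of them, and cannot be obtained from $o(\sqrt{n/\log n})$. Nor can it be obtained from interventions on $o(n/\log n)$ variables at a time. Both directions are governed by which nodes are singled out by pairs of do-patterns.

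Three questions remain open. The first is whether the logarithms in Theorem~\ref{th:main} can be removed. In our proof they arise only from the union in Eq.~\eqref{eq:Ru}. The second concerns small $n$: the constant in Lemma~\ref{lem:colour} is very large, and we do not know the least $n$ at which single-node interventions stop being structurally complete. The third concerns equivalence. Our upper bounds apply to it, but our lower bounds are about dominance and do not produce two distinct mDAGs that dominate each other. Fewer do-patterns might suffice merely to make all mDAGs inequivalent.

\appendix
\section{Proof of Lemma~\ref{lem:colour}}\label{app}

If some direction $b$ belonged to no set $F(c,c')$, we could store the label in $\lambda_b$ and let $\chi_x$ use two random colours, one with label $x$ and one without. In general this works only for most colours. We place the others in small Hamming balls, inside which the label is read from another direction. Every boundary between two colours is drawn so as to ignore the directions forbidden to them. The boundaries of $\phi$ cannot depend on the random colours, so we cover them with specially selected pairs of colours. A fixed-point argument then makes the distribution exact.

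With only one label, a constant colour drawn from $P$ suffices. So assume that there are at least two. In this appendix $x$ always denotes a label.

Let $p$ be the law of $\ell(c)$ under $P$, let $x^*$ be a most likely label, and put $p'=p(\cdot\mid{\ne}\,x^*)$ and $\bar p=(p+p')/2$. Relative to $x$, a colour is on \emph{side} $1$ if its label is $x$, and on side $0$ otherwise. Let $p_x^z$ be the probability of side $z$, and let $P_x^z$ be $P$ conditioned on it. A \emph{pair} $\pi=(\pi^0,\pi^1)$ has one colour on each side. We write
\[
\Pi_x=P_x^0\times P_x^1,\qquad F(\pi)=F(\pi^0,\pi^1),\qquad F(\pi,\rho)=\bigcup_{z,z'}F(\pi^z,\rho^{z'}).
\]

We choose a small absolute constant $\sigma$, then $\eta$ small in terms of $\sigma$, then $C$ large in terms of $\eta$. The symbol $C_0$ stands for absolute constants that depend on none of these and may change from line to line.

\subsection{Blocks and ranks}

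Put $k_t=100^t$, and let $T$ be largest with $k_0+\dots+k_T\le k$. Then $k_T\ge k/102$ and $T+1\le2\log k$. We will use disjoint \emph{blocks} $K_0,\dots,K_T\subseteq J$ with $|K_t|=k_t$, and we write $K_0=\{b\}$. A set $R\subseteq J$ is \emph{sparse in $K_u$} if $|R\cap K_u|\le k_u/200$. It is \emph{$t$-sparse} if this holds for all $u\ge t$. Note that a $0$-sparse set does not contain $b$.

Draw $\pi,\rho_0,\dots,\rho_T$ independently from $\Pi_x$, and let $\beta_u(x)$ be the probability that
\[
F(\pi)\cup F(\pi,\rho_0)\cup\dots\cup F(\pi,\rho_T)
\]
is not sparse in $K_u$. This set has at most $5(T+1)M\le10k/C$ elements, so $\beta_T(x)=0$. If the blocks are chosen uniformly at random, a fixed set of that size fails to be sparse in $K_u$ with probability at most $2^{k_u}(10/C)^{k_u/200}\le\eta^{6k_u}$. By Markov's inequality and $\sum_u\eta^{k_u}<1$, we can fix the blocks so that
\[
\sum_x\bar p(x)\beta_u(x)\le\eta^{5k_u}\quad\text{for all }u.
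\]

Let $s(x)$ be the least $s$ such that $\beta_u(x)\le\eta^{3k_u}$ for all $u\ge s$. Then $\bar p\{x:s(x)>t\}\le\sum_{u\ge t}\eta^{2k_u}$, so
\begin{equation}\label{eq:labeltail}
p\{x:s(x)>t\}\le\eta^{k_t},\qquad p'\{x:s(x)>t\}\le\eta^{k_t}.
\end{equation}
The \emph{rank} $t_x(c)$ of a colour is the least $t\ge s(x)$ such that, for all $u\ge t$ and both $z$,
\[
P_x^{z}\{c':F(c,c')\text{ is not sparse in }K_u\}\le\eta^{k_u}.
\]
Ranks are at most $T$. The average of the left side over $c$ drawn from $P_x^0$ or from $P_x^1$ is at most $\beta_u(x)$. Markov's inequality gives the first of the following bounds, and the definition gives the second:
\begin{align}
P_x^z\{c:t_x(c)>t\}&\le\eta^{k_t}&&\text{if }t\ge s(x),\label{eq:ranktail}\\
P_x^z\{c':F(c,c')\text{ is not $t$-sparse}\}&\le2\eta^{k_t}&&\text{if }t\ge t_x(c).\label{eq:compat}
\end{align}

\subsection{Towers}

Fix $x$ and put $s=s(x)$. We define nested sets of pairs $\mathcal C_s\supseteq\dots\supseteq\mathcal C_T$ with $\Pi_x(\mathcal C_u)\ge8^{-k_u}$, starting from the set $\mathcal C_{s-1}$ of all pairs. Inductively, $\mathcal C_{u-1}$ has mass at least $2^{-k_u}$. Since $\beta_u(x)\le\eta^{3k_u}$, at least half of this mass has $F(\pi)$ sparse in $K_u$. Let $L_u$ be the most likely sparse value of $F(\pi)\cap K_u$ on $\mathcal C_{u-1}$, and let $\mathcal C_u$ be the part of $\mathcal C_{u-1}$ with that value. Its mass is at least $\frac12 4^{-k_u}\ge8^{-k_u}$.

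The set $L(x)=K_0\cup\dots\cup K_{s-1}\cup L_s\cup\dots\cup L_T$ is $s$-sparse, and
\begin{equation}\label{eq:clean}
F(\pi)\cap(K_0\cup\dots\cup K_u)\subseteq L(x)\quad\text{for }\pi\in\mathcal C_u.
\end{equation}

The \emph{tower} of $x$ is a random sequence of pairs $\pi_s,\dots,\pi_T$. Draw the $\pi_u$ independently from $\Pi_x(\cdot\mid\mathcal C_u)$. Then condition on the event that, for every $u$, both colours of $\pi_u$ have rank at most $u$ and
\begin{equation}\label{eq:Ru}
R_u=\bigcup_{s\le u'<u}F(\pi_u,\pi_{u'})\quad\text{is sparse in }K_u.
\end{equation}
Before conditioning, $(\pi_s,\dots,\pi_u)$ has density at most $64^{k_u}$ relative to independent draws from $\Pi_x$. By the definition of $s$ and Eq.~\eqref{eq:ranktail}, the event fails with probability at most $\sum_u\big((64\eta^3)^{k_u}+2(8\eta)^{k_u}\big)\le\frac12$. So the tower satisfies
\begin{equation}\label{eq:towerdensity}
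\Pr(\pi_u^z=c)\le16^{k_u}P_x^z(c).
\end{equation}

\subsection{Patches and weights}

A \emph{patch} is a triple $g=(t,N,z)$ consisting of a \emph{level} $1\le t\le T$, a set $N\subseteq K_t$ with $|N|\le k_t/100$, and a \emph{type} $z\in\{0,1\}$. There are at most $2^{k_t}$ patches of level $t$. Give them words $w_g\in\{1,\dots,16\}^{K_t}$, any two of which differ in at least half of the places. The greedy choice~\cite{Gilbert} succeeds because each word excludes at most $2^{k_t}16^{k_t/2}=8^{k_t}$ words.

By averaging over $K_t\setminus N$, choose a direction $b_g\in K_t\setminus N$ with
\[
\bar p\{x:s(x)=0,\ b_g\in L(x)\}\le1/100.
\]
By Eq.~\eqref{eq:labeltail}, the set $\{x:s(x)=0,\ b_g\notin L(x)\}$ has probability at least $3/4$ under both $p$ and $p'$. Let $\mu_g$ be $p$ conditioned on this set. Then
\begin{equation}\label{eq:mu}
\mu_g\le2p,\qquad 1-\mu_g(x)\ge p_x^0/2\quad\text{for all }x.
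\end{equation}
For the second inequality, use $p'$ when $x=x^*$. Otherwise $p(x)\le\frac12$, and $1-\mu_g(x)\ge\frac34-p(x)\ge p_x^0/2$.

An \emph{entry} is any $(x,c)\in\mathcal X\times\Omega$. It is \emph{ordinary} if $c$ is on side $1$ and $t_x(c)=0$, or if $c$ is on side $0$ and $t_x(c)=s(x)$. Otherwise it is \emph{exceptional}.

Take an exceptional entry on side $z$, with rank $t=t_x(c)\ge1$. Let $N'$ be the most likely sparse value of $F(c,c')\cap K_t$ for $c'\sim P_x^{1-z}$. It has probability at least $4^{-k_t}$. Conditioning on it gives the \emph{partner law}
\begin{equation}\label{eq:partner}
Q_{x,c}\le4^{k_t}P_x^{1-z}.
\end{equation}
The \emph{home} of the entry is the patch $\big(t,\ N'\cup(L(x)\cap K_t),\ z\big)$.

The rest of the construction depends on one weight $v_x(c)$ for each entry. It ranges over $[1,2]$ for an ordinary entry, and over $[\frac1{10},\Gamma_t]$ for an exceptional entry of rank $t$, where $\Gamma_t=10\sigma^{-k_t}$. We take $\eta$ so small that
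\begin{equation}\label{eq:capacity}
\Gamma_t\,\eta^{k_{t-1}}\le1/4\quad\text{for all }t\ge1.
\end{equation}

The weights define two kinds of distributions on labels. Let $\nu_0(x)$ be the sum of $v_x(c)P(c)$ over the ordinary entries $(x,c)$ on side $1$, divided by a normalizing constant $Z$. By Eqs.~\eqref{eq:labeltail} and \eqref{eq:ranktail}, $Z\ge\frac12$. Let $m_g(x)$ be the sum of $v_x(c)P(c)$ over the entries $(x,c)$ on side $1$ with home $g$, and put
\[
\nu_g(x)=m_g(x)+\Big(1-\sum_{x'}m_g(x')\Big)\mu_g(x).
\]
For a patch of type $0$ this is just $\mu_g$. By Eqs.~\eqref{eq:labeltail} and \eqref{eq:ranktail}, the colours with $t_{\ell(c)}(c)=t$ have mass at most $2\eta^{k_{t-1}}$ under both $P$ and $P_{x^*}^0$. Hence Eq.~\eqref{eq:capacity} gives $\sum_xm_g(x)\le\frac12$ and $\sum_{x\ne x^*}m_g(x)\le\frac12p_{x^*}^0$. So $\nu_g$ is a distribution, and
\begin{equation}\label{eq:nu}
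\nu_0\le4p,\qquad \tfrac12\mu_g\le\nu_g\le(\Gamma_t+2)p,\qquad 1-\nu(x)\le4p_x^0\ \text{ for }\nu\in\{\nu_0,\mu_g,\nu_g\}.
\end{equation}
The last bound is trivial for $x\ne x^*$, since then $p_x^0\ge\frac12$.

\subsection{The product space and the map $\phi$}

Each $j\in K_1\cup\dots\cup K_T$ has a \emph{symbol} $y_j\in\{0,\dots,16\}$, which takes each nonzero value with probability $\sigma$. There is a random label $\xi^0\sim\nu_0$. Each patch has random labels $\xi_g^1,\xi_g^2\sim\mu_g$ and $\xi_g^3\sim\nu_g$, and we set $\xi_g^0=\xi^0$. The symbols and labels are drawn independently. Each ranges over its support, which does not depend on the weights.

The coordinate $\lambda_b$ stores $\xi^0$ and all the $\xi_g^1$. For $j\in K_1\cup\dots\cup K_T$, the coordinate $\lambda_j$ stores $y_j$, along with $\xi_g^2,\xi_g^3$ for the patches with $b_g=j$. Coordinates outside the blocks are constant. By construction,
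\begin{equation}\label{eq:stores}
b\notin L(\xi_g^i)\ \text{ for }i=0,1,2,\qquad b_g\notin L(\xi_g^i)\ \text{ for }i=1,2,3.
\end{equation}
A label with $s(x)>0$ can occur only as $\xi_g^3$, in a patch of level at least $s(x)$. So all the sets $L(\xi_g^i)$ of a patch of level $t$ are $t$-sparse.

For $R\subseteq J$, $u\ge1$ and a patch $g$ of level $t$, define
\begin{gather*}
e_u^R(y)=\frac{20}{k_u}\big|\{j\in K_u\setminus R:y_j\ne0\}\big|,\qquad
d_g^R(y)=\frac{20}{k_t}\big|\{j\in K_t\setminus R:y_j\ne (w_g)_j\}\big|,\\
B_g(\alpha,\alpha';R)=\{y:\ d_g^R(y)\le\alpha,\ \ e_u^R(y)\le\alpha'\text{ for all }u>t\}.
\end{gather*}
We omit $R$ when it is empty. Changing one symbol changes these quantities by at most $0.2$. Every ignored set $R$ below occupies at most $1/50$ of each relevant block, so ignoring it lowers them by at most $0.4$. For small $\sigma$,
\begin{equation}\label{eq:rare}
\Pr(e_u>1)\le2^{k_u}(16\sigma)^{k_u/20}\le(3\sigma^{1/20})^{k_u},\qquad\sum_{u\ge1}\Pr(e_u>1)\le\tfrac1{20}.
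\end{equation}

The \emph{vicinity} of $g$ is $B_g(4.5,5.5)$. For distinct patches of level $t$ we have $d_g+d_{g'}\ge10$. Also $e_t+d_g\ge20$, so $e_t\ge15.5$ in every vicinity of level $t$. Consequently all vicinities are disjoint.

For $g=(t,N,z)$, put $N_g^i=N\cup L(\xi_g^{i-1})\cup L(\xi_g^i)$ and
\[
S_g^1=B_g(4,5;N_g^1),\qquad S_g^2=B_g(3,4;N_g^2),\qquad S_g^3=B_g(1,3;N_g^3),\qquad S_g^4=\emptyset.
\]
These sets are nested and lie in the vicinity of $g$. Define $\phi=\xi_g^i$ if $y\in S_g^i\setminus S_g^{i+1}$, and $\phi=\xi^0$ if $y$ lies in no $S_g^1$.

\begin{lemma}\label{lem:boundary}
Suppose that two points differ only in coordinate $j\in K_u$, and that $\phi=x$ at exactly one of them. Then $j\notin L(x)$. If $u\ge1$, then also $e_u>2.8$ at both points.
\end{lemma}
\begin{proof}
The set $\{\phi=x\}$ is the union of the event $\{\xi^0=x,\ y\notin\bigcup_gS_g^1\}$, which we number $i=0$, and the events $\{\xi_g^i=x,\ y\in S_g^i\setminus S_g^{i+1}\}$. None of them depends on the symbols in $L(x)$. The labels they involve are stored at $b$ for $i=0$, at $b$ and $b_g$ for $i=1,2$, and at $b_g$ for $i=3$. By Eq.~\eqref{eq:stores}, these directions lie outside $L(x)$ whenever the event is nonempty. This proves the first claim.

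If $e_u\le2.8$ at one point, then $e_u\le3$ at both. Neither point is then in a vicinity of level $u$, so the labels stored at $j$ are not used. The conditions that patches of lower level impose on $K_u$ hold at both points, and patches of higher level impose none. So $\phi$ would be the same at both points.
\end{proof}

\subsection{The colourings}

Fix $x$, and put $s=s(x)$ and $s'=\max\{s,1\}$. Draw the tower of $x$ and define
\[
\tau(y)=\max\big(\{s\}\cup\{u>s:e_u^{R_u}(y)>2\}\big).
\]
Next draw the following pairs, called \emph{offers}, independently of each other and of the tower. All of this is independent of $\lambda$.

\begin{itemize}
\item The \emph{central offer} $\rho$ has independent colours. The colour $\rho^z$ is drawn from those of rank $s$ on side $z$, with probabilities proportional to $v_x(c)P(c)$. If $s>0$ and $z=1$, use $P(c)$ instead. By Eq.~\eqref{eq:ranktail}, its law is at most $4P_x^z$. The offer is \emph{accepted} if $F(\rho)$ and the four sets $F(\rho^z,\pi_s^{z'})$ are all $s$-sparse. Its \emph{region} is then $\{y:e_u^R(y)\le1\text{ for all }u\ge s'\}$, where $R=F(\rho,\pi_s)$.

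\item Each patch $g=(t,N,z)$ chooses at most one colour $c$ such that $(x,c)$ has home $g$. It chooses $c$ with probability $v_x(c)P(c)/\nu_g(x)$ if $z=1$, and $v_x(c)P_x^0(c)$ if $z=0$. These probabilities sum to at most $1$, by the definition of $\nu_g$ in the first case and by Eqs.~\eqref{eq:ranktail} and \eqref{eq:capacity} in the second. The chosen colour and a \emph{partner} drawn from $Q_{x,c}$ form the offer $\rho$. Necessarily $t\ge s'$ and $F(\rho)\cap K_t\subseteq N$. The offer is \emph{accepted} if each of the four sets making up $F(\rho,\pi_t)$ is $t$-sparse. Its \emph{region} is then $B_g(2,1;F(\rho,\pi_t))$.
\end{itemize}

In the region of a patch $g$, or one symbol away from it, we have $d_g\le2.6$ and $e_u\le1.6$ for $u>t$. Such a point is in the vicinity of $g$ and has $\tau=t$. In the central region, or one symbol away from it, $e_u\le1.6$ for $u\ge s'$. Such a point is in no vicinity of level at least $s'$ and has $\tau=s$. So distinct regions are neither overlapping nor adjacent. In the central region, $\phi=\xi^0$ if $s=0$, and $\phi\ne x$ if $s>0$. The region of a patch $g$ lies within $S_g^2$.

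Assign to $y$ the accepted offer whose region contains it, if there is one, and the pair $\pi_{\tau(y)}$ otherwise. Let $\chi_x$ be the colour of that pair on side $1$ where $\phi=x$, and its colour on side $0$ elsewhere. Property (i) is immediate.

For (ii), take two points that differ only in coordinate $j\in K_u$ and have different colours. There are four cases.
\begin{enumerate}
\item \emph{One point is in the region of an offer $\rho$, and the other is not.} The other is assigned the tower pair $\pi$ against which $\rho$ was tested. The region ignores $F(\rho,\pi)$, so $j\notin F(\rho,\pi)$.
\item \emph{Both are in the region of an offer $\rho$.} Then $\phi=x$ at exactly one of them. For the central offer this forces $s=0$ and $j=b$, and $b\notin F(\rho)$ by acceptance. In the region of a patch, the conditions of $S_g^3$ on higher blocks always hold, so $\phi$ depends only on the symbols in $K_t\setminus N$ and the labels stored at $b_g$. Hence $j\in K_t\setminus N$, and $j\notin F(\rho)$.
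\item \emph{Neither is in a region, and $\tau$ takes values $t>t'$ at them.} Then $e_t^{R_t}$ differs at the two points, so $j\notin R_t\supseteq F(\pi_t,\pi_{t'})$.
\item \emph{Neither is in a region, and $\tau=t$ at both.} Then $\phi=x$ at exactly one of them. Lemma~\ref{lem:boundary} gives $j\notin L(x)$. It also gives $u\le t$, since either $u\le s$ or $e_u^{R_u}>2$. By Eq.~\eqref{eq:clean}, $j\notin F(\pi_t)$.
\end{enumerate}
Thus (i) and (ii) hold for every choice of the weights.

\subsection{How often each colour is used}

We first record three bounds on rejection.
\begin{enumerate}
\item[(R1)] Given either colour of the central offer, or given the chosen colour of a patch, the offer is rejected with probability at most $1/20$.
\item[(R2)] Given the tower, the central offer is rejected with probability at most $C_0\eta^{k_s}$.
\item[(R3)] For a patch $g$ of type $1$, $\ \nu_g(x)\Pr(g\text{ has no accepted offer}\mid\text{tower})\le3p_x^1$.
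\end{enumerate}
Each set tested for acceptance is $F(c,c')$ for two independent colours. For (R1), condition on the central colour or the chosen colour, or on the tower colour when the other is a partner. That colour has rank at most $t$, where $t=s$ for the central offer. The other has density at most $16^{k_t}$, by Eqs.~\eqref{eq:towerdensity} and \eqref{eq:partner} and the bound on the central offer. So Eq.~\eqref{eq:compat} bounds the rejection probability by $(C_0\eta)^{k_t}$. For (R2), apply Eq.~\eqref{eq:compat} to the colours of $\pi_s$, and to $\rho^0$ for the set $F(\rho)$. In (R3), the case of no offer contributes $\nu_g(x)-m_g(x)\le2p_x^1$. Since $v_x(c)P(c)\le\Gamma_tp_x^1P_x^1(c)$, Eq.~\eqref{eq:compat} for the colours of $\pi_t$ shows that rejected offers contribute at most $\Gamma_tp_x^1(C_0\eta)^{k_t}\le p_x^1$.

Write
\[
U_x(c)=\Pr(\chi_x(\lambda)=c)=\mathrm{direct}_x(c)+\mathrm{waste}_x(c).
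\]
The first term counts uses of $c$ in the central offer or as the chosen colour of a patch. The second counts its uses as a tower colour or as a partner.

\begin{lemma}\label{lem:usage}
For every choice of the weights:
\begin{enumerate}
\item[(a)] $\mathrm{waste}_x(c)\le P(c)/10$ for every entry.
\item[(b)] For an exceptional entry of rank $t$, $\ \frac18\sigma^{k_t}v_x(c)P(c)\le\mathrm{direct}_x(c)\le4v_x(c)P(c)$.
\item[(c)] For an ordinary entry, $0.9\,\theta\,v_x(c)P(c)\le\mathrm{direct}_x(c)\le\theta\,v_x(c)P(c)$. Here $\theta$ may depend on the weights. It is the same for all ordinary entries on side $1$, and the same for all ordinary entries on side $0$ with a given $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $c$ be on side $z$, and condition on $y$. As $y$ is in at most one vicinity, $\phi$ equals one of at most four specified stored labels, and these are independent of the tower and the offers. By Eq.~\eqref{eq:nu}, $\Pr(\phi\ne x\mid y)\le16p_x^0$.

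Suppose first that $e_u(y)\le1$ for all $u\ge s'$. Then $\Pr(\phi=x\mid y)\le4p_x^1$. Waste requires that $\pi_s^z=c$ and that the central offer be rejected. By Eq.~\eqref{eq:towerdensity}, (R2) and $p_x^zP_x^z(c)=P(c)$, its conditional probability is at most $(C_0\eta)^{k_s}P(c)$.

Otherwise let $u\ge s'$ be largest with $e_u(y)>1$. Then $\tau(y)\le u$, and if $y$ is in the vicinity of a patch $g$, that patch has level at most $u$. By Eqs.~\eqref{eq:towerdensity} and \eqref{eq:partner}, the probability that $c$ occurs in one of $\pi_s,\dots,\pi_u$ or as the partner in $g$ is at most $C_0^{k_u}P_x^z(c)$. By Eqs.~\eqref{eq:mu} and \eqref{eq:nu}, side $z$ is used with probability at most $C_0\sigma^{-k_{u-1}}p_x^z$, except possibly when $z=1$ and $g$ has level $u$ and type $1$.

In that remaining case the partner is on side $0$, so only tower colours can be wasted on side $1$. If $y\in S_g^3$, then $d_g(y)\le1.4$ and $e_{u'}(y)\le1$ for $u'>u$, so $y$ is in the region of any accepted offer of $g$. Waste therefore requires either that $x\in\{\xi^0,\xi_g^1,\xi_g^2\}$, or that $\xi_g^3=x$ and $g$ have no accepted offer. Given the tower, this has probability at most $11p_x^1$, by (R3).

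So in all cases the conditional probability of wasting $c$ is at most $C_0^{k_u}\sigma^{-k_u/100}P(c)$. Averaging over $y$ with Eq.~\eqref{eq:rare} gives
\[
\frac{\mathrm{waste}_x(c)}{P(c)}\le(C_0\eta)^{k_s}+\sum_{u\ge1}\big(C_0\sigma^{1/20-1/100}\big)^{k_u}\le\frac1{10}.
\]

(b) The colour is used directly only in the region of its home $g$, where $\phi\in\{\xi_g^2,\xi_g^3\}$. On side $1$, one of these labels equals $x$ with probability at most $\mu_g(x)+\nu_g(x)\le3\nu_g(x)$. On side $0$, both have law $\mu_g\le2p$, so one of them differs from $x$ with probability at most $4p_x^0$. Multiplying by the probability of choosing $c$ gives the upper bound.

With probability at least $\frac12\sigma^{k_t}$, the symbols on $K_t$ spell $w_g$ and $e_u\le1$ for all $u>t$. Then $\phi=\xi_g^3$, and $y$ is in the region of any accepted offer of $g$. The label $\xi_g^3$ selects the side of $c$ with probability $\nu_g(x)$ on side $1$, and at least $p_x^0/2$ on side $0$ by Eq.~\eqref{eq:mu}. Together with (R1), this gives the lower bound.

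(c) The colour is used directly only through the central offer. Given $\rho^z=c$, the offer is accepted and $y$ is in its region with probability between $0.9$ and $1$, by (R1) and Eq.~\eqref{eq:rare}. There the side used is determined by the independent label $\xi^0$ if $s=0$, and is $0$ if $s>0$. On side $1$ we have $\Pr(\rho^1=c)\,\nu_0(x)=v_x(c)P(c)/Z$, so $\theta=1/Z$. On side $0$, $\Pr(\rho^0=c)$ is proportional to $v_x(c)P(c)$, and the probability of using that side does not depend on $c$.
\end{proof}

\subsection{Choice of the weights}

The weights affect only the probabilities of finitely many random choices, and they do so continuously. Hence every $U_x(c)$ is a continuous function on the box of weights. Consider the map that replaces each $v_x(c)$ by the point of its interval nearest to
\[
v_x(c)+P(c)-U_x(c).
\]
By Brouwer's theorem it has a fixed point. There, $U_x(c)>P(c)$ forces $v_x(c)$ to be minimal, and $U_x(c)<P(c)$ forces it to be maximal.

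For an exceptional entry, Lemma~\ref{lem:usage} gives $U_x(c)\le\frac12P(c)$ at the minimal weight and $U_x(c)\ge\frac54P(c)$ at the maximal one. So $U_x(c)=P(c)$ for all exceptional entries.

The sum of $U_x(c)$ over all entries on side $1$ is $\sum_x\Pr(\phi=x)=1$, and so is the sum of $P(c)$. If equality failed for some ordinary entry on side $1$, there would thus be one with $U_x(c)>P(c)$ and weight $1$, and another with $U_x(c)<P(c)$ and weight $2$. By Lemma~\ref{lem:usage}, the first gives $\theta+0.1>1$ and the second gives $1.8\,\theta<1$, a contradiction. So equality holds on side $1$, and $\Pr(\phi=x)=p_x^1$ for every $x$.

Finally, for a fixed $x$, both $U_x(c)$ and $P(c)$ sum to $p_x^0$ over side $0$. The same argument gives equality for the ordinary entries on that side. Hence $U_x=P$ for every label $x$, which is (iii). \qed

\end{document}
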